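# Limits at infinity of an anchored cutting scheme on Hadamard spaces with convex half-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimura's anchored scheme seeks a minimizer of a convex function $f$ among the fixed points of a nonexpansive mapping $T$ on a Hadamard space with convex half-spaces. We ask where its iterates go when $T$ has no fixed point. If $\inf_x d(x,Tx)>0$, $f$ is Lipschitz, and the nondecreasing parameters satisfy $\lambda_n=o(\sqrt n)$, they converge to the point at infinity that attracts the orbits of $T$. For every other nondecreasing parameter sequence, this fails on a Hilbert space. For Lipschitz $f$ and bounded nondecreasing parameters, the iterates have the same cluster points at infinity as Browder's curve, even when the infimum is zero.

*Key words and phrases.* Resolvent, shrinking projection method, minimal displacement, Denjoy–Wolff theorem.

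2020 *Mathematics Subject Classification.* Primary 47H09; Secondary 47J26, 90C25.

## 1 Introduction

Let $X$ be a Hadamard space with *convex half-spaces*, meaning that $\{z\in X\mid d(x,z)\le d(y,z)\}$ is convex for all $x,y\in X$. Let $f$ be a convex function and $T$ a nonexpansive mapping on $X$. To minimize $f$ over $\operatorname{Fix}T$, Kimura [9] chooses an anchor $u$ and an initial point $x_1$, puts $f_1=f$, and iterates

$$
\begin{aligned}
X_n&=\{z\in X\mid d(Tx_n,z)\le d(x_n,z)\},\\
f_{n+1}&=f_n+i_{X_n},\\
x_{n+1}&=R_{\lambda_{n+1}f_{n+1}}u.
\end{aligned}\tag{1.1}
$$

For $f=0$, this is the shrinking projection method [8, 17].

**Theorem 1.1** (Kimura [9]). *Suppose that $f$ is proper, lower semicontinuous and convex, that $\{\lambda_n\}\subset\,]0,\infty[$ increases to $\infty$, and that $S=\operatorname{argmin}_Xf\cap\operatorname{Fix}T$ is nonempty. Then the sequence (1.1) converges to $P_Su$.*

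One may not know in advance that the constraint can be met. Where do the iterates go if $\operatorname{Fix}T=\varnothing$? Two effects compete: the cuts push the iterates outward, while the growing weight $\lambda_n$ pulls them toward small values of $f$.

For related projection methods in Hilbert spaces, Solodov and Svaiter [16] and Bauschke and Combettes [2] established divergence in norm as the alternative to convergence. We know of no result on the direction of this divergence. Directions are understood for other iterations when the minimal displacement
$$\tau=\inf_{x\in X}d(x,Tx)$$
is positive. See Pazy [14], Karlsson and Margulis [7], and Gaubert and Vigeral [5] for orbits, and Park and Ryu [13] for the Mann and Halpern iterations. Orbits then escape at linear speed. The sequence (1.1) behaves differently: even for $f=0$, it may travel only a distance of order $\sqrt n$, and its residuals need not tend to $\tau$ (Theorem 4.1).

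We compare (1.1) with Browder's curve [4], formed by the solutions of $p=(1-t)u\oplus tTp$ for $0<t<1$. For Lipschitz $f$, $\tau>0$, and nondecreasing $\{\lambda_n\}$, we show that $\lambda_n=o(\sqrt n)$ is exactly the condition that guarantees convergence to the limit of the orbits (Theorem 3.3 and Corollary 4.2). We also treat $\tau=0$ with bounded parameters. In that case the iterates converge at infinity on Gromov hyperbolic spaces, but need not do so in the Euclidean plane.

## 2 Preliminaries

A Hadamard space is a complete CAT(0) space. We write $[x,y]$ for a geodesic segment and $(1-t)x\oplus ty$ for its point at distance $t\,d(x,y)$ from $x$. The facts recalled before Theorem 2.1 can be found in [1, 3]. Fix $u\in X$.

A proper lower semicontinuous convex function $g$ satisfies $g\ge-\beta(1+d(u,\cdot))$ for some $\beta\ge0$. Its resolvent $x=R_gu$ is the unique minimizer of $g+d(u,\cdot)^2/2$, and

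$$g(x)+\tfrac12d(u,x)^2+\tfrac12d(x,z)^2\le g(z)+\tfrac12d(u,z)^2\qquad(z\in X).\tag{2.1}$$

If $g$ is the indicator function $i_C$ of a nonempty closed convex set, the resolvent is the metric projection $P_C$. It is nonexpansive and satisfies

$$d(u,P_Cu)^2+d(P_Cu,z)^2\le d(u,z)^2\qquad(z\in C).\tag{2.2}$$

Let $\pi_a$ be the projection onto the closed ball of radius $a$ about $u$. If $d(u,z)\ge a$, then $\pi_az$ is the point of $[u,z]$ at distance $a$ from $u$. For $y,z\ne u$, the comparison angle $\theta(y,z)$ is defined by

$$d(y,z)^2=(d(u,y)-d(u,z))^2+2d(u,y)d(u,z)(1-\cos\theta(y,z)).$$

It does not increase when $y$ and $z$ move along geodesics toward $u$. Hence

$$d(\pi_ay,\pi_az)^2\le2a^2(1-\cos\theta(y,z))\qquad(a\le\min\{d(u,y),d(u,z)\}).\tag{2.3}$$

Points $\xi$ of the boundary $\partial X$ correspond to unit speed geodesic rays $\gamma$ from $u$. A sequence $\{z_n\}$ converges to $\xi$ if $d(u,z_n)\to\infty$ and $\pi_az_n\to\gamma(a)$ for every $a>0$. In a Hilbert space, this means that $\|z_n\|\to\infty$ and $z_n/\|z_n\|$ converges strongly. If $z_n\to\xi$, then $d(y,z_n)-d(u,z_n)$ converges to the Busemann function
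$$b(y)=\lim_{s\to\infty}(d(y,\gamma(s))-s).$$
If $d(u,z_n)\to\infty$ and $d(z_n,z_n')=o(d(u,z_n))$, then (2.3) shows that the two sequences have the same limits and subsequential limits in $\partial X$.

Put $(y|z)=(d(u,y)+d(u,z)-d(y,z))/2$. If $X$ is Gromov hyperbolic, there is $\kappa\ge0$ such that $d(\pi_ay,\pi_az)\le\kappa$ for $a=(y|z)$. Convexity of the metric then gives

$$d(\pi_ay,\pi_az)\le\frac{\kappa a}{(y|z)}\qquad(0<a\le(y|z)).\tag{2.4}$$

**Theorem 2.1** (Kirk [10]). *A nonexpansive self-mapping of a nonempty bounded closed convex subset of a Hadamard space has a fixed point.*

**Theorem 2.2** (Kirszbraun–Valentine [18]). *A nonexpansive mapping from a subset of a Hilbert space $H$ into $H$ has a nonexpansive extension to $H$.*

## 3 Main result

We first parametrize Browder's curve by the distance from the anchor. The qualitative assertions of the next lemma are essentially known; compare [5, 7, 14], and [6] for the Hilbert ball. We include a proof because we need the estimates.

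**Lemma 3.1.** *Let $T$ be a nonexpansive mapping without fixed points on a Hadamard space $X$. For each $r>0$, there is a unique point $p_r$ with $d(u,p_r)=r$ and $p_r\in[u,Tp_r]$. The numbers $\delta_r=d(p_r,Tp_r)$ are nonincreasing in $r$ and tend to $\tau$. Moreover,*

$$\cos\theta(p_r,p_s)\ge\delta_s/\delta_r\qquad(r\le s),\tag{3.1}$$

$$\delta_r\bigl(1-2d(u,y)/r\bigr)\le d(y,Ty)\qquad(y\in X).\tag{3.2}$$

*If $\tau>0$ or $X$ is Gromov hyperbolic, then $p_r$ converges as $r\to\infty$ to a point $\xi_T\in\partial X$ independent of $u$. If $\tau>0$, then $T^ny\to\xi_T$ for every $y\in X$, and the ray $\gamma$ from $u$ to $\xi_T$ satisfies*

$$d(p_r,\gamma(r))^2\le2r^2(1-\tau/\delta_r).\tag{3.3}$$

*Proof.* By Theorem 2.1, $\pi_rT$ has a fixed point $p_r$. Since $Tp_r\ne p_r$, the point $Tp_r$ lies outside the ball, and $p_r$ has the two required properties.

Let $p_r,p_s$ be any such points with $r\le s$, and put $\omega=1-\cos\theta(p_r,p_s)$. Since $\theta(Tp_r,Tp_s)\ge\theta(p_r,p_s)$ and $T$ is nonexpansive,

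$$(s-r+\delta_s-\delta_r)^2+2(r+\delta_r)(s+\delta_s)\omega\le(s-r)^2+2rs\omega.$$

Equivalently,

$$(\delta_s-\delta_r)^2+2\omega(s\delta_r+r\delta_s+\delta_r\delta_s)\le2(s-r)(\delta_r-\delta_s).$$

For $r=s$, this gives uniqueness. For $r<s$, it gives $\delta_s\le\delta_r$ and $\omega\delta_r\le\delta_r-\delta_s$, which is (3.1).

With $t=r/(r+\delta_r)$, we have $p_r=(1-t)u\oplus tTp_r$. Thus

$$d(y,p_r)\le(1-t)d(y,u)+t\,d(y,Ty)+t\,d(y,p_r).$$

Since $d(y,p_r)\ge r-d(u,y)$, we obtain (3.2). It follows that $\delta_r\to\tau$.

If $\tau>0$, then (2.3) and (3.1) show that $\pi_ap_r$ is Cauchy as $r\to\infty$, for each $a$. If $X$ is Gromov hyperbolic, the same follows from (2.4). Indeed, for $r\le s$, (3.1) gives $d(p_r,p_s)\le\sqrt{r^2+s^2}\le s+r/2$, so $(p_r|p_s)\ge r/4$. In both cases, $\gamma(a)=\lim_r\pi_ap_r$ is a ray, and it defines $\xi_T$. We get (3.3) by letting $s\to\infty$ in (2.3) with $y=p_r$, $z=p_s$ and $a=r$.

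For another anchor $u'$, the fixed point of the contraction $(1-t)u'\oplus tT(\cdot)$ lies on the curve of $u'$. By convexity of the metric, it is within $d(u,u')$ of $p_r$. Hence $\xi_T$ does not depend on $u$.

Finally, let $\tau>0$. Both $p_r$ and $Tp_r$ converge to $\xi_T$, so $d(Ty,Tp_r)\le d(y,p_r)$ yields $b(Ty)\le b(y)-\tau$. Put $D_n=d(u,T^ny)$. For every $z\in X$,

$$n\tau-b(y)\le-b(T^ny)\le D_n\le d(u,z)+n\,d(z,Tz)+d(z,y).$$

Thus $D_n\to\infty$ and $-b(T^ny)/D_n\to1$. Since $\cos\theta(T^ny,\gamma(s))\to-b(T^ny)/D_n$ as $s\to\infty$, (2.3) gives $T^ny\to\xi_T$. □

Write $\Gamma=\{p_r\mid r>0\}$. The next lemma connects this curve with the cuts. Restriction to a large ball was used in [16] to prove that cuts have a common point. Here it matters that the radius needs to exceed $d(u,x)$ only by a constant.

**Lemma 3.2.** *In the setting of Lemma 3.1, let $x\in X$ and $s\ge d(u,x)+d(u,Tu)$. Then $d(Tx,p_s)\le d(x,p_s)$.*

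*Proof.* We have $d(u,Tx)\le s$, so $d(Tx,p_s)=d(\pi_sTx,\pi_sTp_s)\le d(x,p_s)$. □

**Theorem 3.3.** *Let $X$ be a Hadamard space with convex half-spaces, $T\colon X\to X$ a nonexpansive mapping without fixed points, and $f\colon X\to\mathbb R$ a lower semicontinuous convex function. Let $\{\lambda_n\}\subset\,]0,\infty[$ be nondecreasing, and suppose that one of the following holds:*

(A) *$\{\lambda_n\}$ is bounded;*

(B) *$\tau>0$ and $\lambda_n/\sqrt n\to0$.*

*Then, for any $u,x_1\in X$, the sequence (1.1) is well defined and $d(u,x_n)\to\infty$. Moreover:*

(i) *If $f$ is Lipschitz and* (B) *holds, then $x_n\to\xi_T$ and $\liminf_n d(u,x_n)/\sqrt n\ge\tau/2$.*

(ii) *If $f$ is Lipschitz and* (A) *holds, then $d(x_n,\Gamma)=O(\sqrt{d(u,x_n)})$, and $\{x_n\}$ and $\Gamma$ have the same cluster points in $\partial X$.*

(iii) *If $X$ is Gromov hyperbolic, then $x_n\to\xi_T$.*

*Proof.* Put $C_n=\bigcap_{k=1}^nX_k$, so that $f_{n+1}=f+i_{C_n}$. This set is closed and convex, and by Lemma 3.2 it contains $p_s$ for all large $s$. Hence the sequence is well defined. Put $z_n=P_{C_n}u$ and $r_n=d(u,z_n)$. Then $\{r_n\}$ is nondecreasing and $d(u,x_{n+1})\ge r_n$.

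For $k\ge2$, let $m_k=\lambda_kf(x_k)+d(u,x_k)^2/2$. Since $x_{k+1}\in X_k$, we have $d(x_k,Tx_k)\le2d(x_k,x_{k+1})$. Since $x_{k+1}\in C_{k-1}$, inequality (2.1) gives

$$m_{k+1}\ge m_k+\tfrac18d(x_k,Tx_k)^2+(\lambda_{k+1}-\lambda_k)f(x_{k+1}).$$

Writing $f^-=\max\{-f,0\}$ and summing, we obtain

$$\frac18\sum_{k=2}^nd(x_k,Tx_k)^2\le m_{n+1}-m_2+\lambda_{n+1}\max_{2\le k\le n+1}f^-(x_k).\tag{3.4}$$

We show that $r_n\to\infty$. Otherwise, (2.2) shows that $\{z_n\}$ is Cauchy, and its limit $z$ belongs to every $C_n$. Thus $m_n\le\lambda_nf(z)+d(u,z)^2/2$. Together with $f\ge-\beta(1+d(u,\cdot))$, this gives $d(u,x_n)=O(\lambda_n)$ and $f^-(x_n)=O(\lambda_n)$. The left side of (3.4) is therefore $O(\lambda_{n+1}^2)$.

Under (B), this is impossible, because that side is at least $(n-1)\tau^2/8$. Under (A), it shows that $d(x_n,Tx_n)\to0$, while $\{x_n\}$ is bounded. Taking $y=x_n$ and $r>2\sup_nd(u,x_n)$ in (3.2), we get $\delta_r=0$, again a contradiction. Hence $r_n\to\infty$.

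Suppose now that $f$ is $L$-Lipschitz. We may assume $f(u)=0$. Adding (2.1) for $x_{n+1}$, tested at $z_n$, to one half of (2.2) for $z_n$, tested at $x_{n+1}$, gives

$$d(x_{n+1},z_n)^2\le\lambda_{n+1}\bigl(f(z_n)-f(x_{n+1})\bigr).$$

Therefore

$$d(x_{n+1},z_n)\le L\lambda_{n+1},\qquad d(u,x_k)\le r_n+L\lambda_{n+1}\quad(2\le k\le n+1).\tag{3.5}$$

Put $\eta_n=d(u,Tu)+d(u,x_1)+L\lambda_{n+1}$. By Lemma 3.2, $p_s\in C_{n+1}\subset C_n$ whenever $s\ge r_n+\eta_n$. It follows that $r_{n+1}\le r_n+\eta_n$ and, by (2.2), that

$$d(x_{n+1},p_s)\le\eta_n+\sqrt{s^2-r_n^2}\qquad(s\ge r_n+\eta_n).\tag{3.6}$$

For (i), put $D=r_n+L\lambda_{n+1}$. By (3.5), the right side of (3.4) is at most $D^2/2+2L\lambda_{n+1}D-m_2$. Hence

$$\frac{(n-1)\tau^2}{4}\le(r_n+3L\lambda_{n+1})^2-2m_2.$$

Under (B), we obtain $\liminf_nr_n/\sqrt n\ge\tau/2$, and thus $\eta_n=o(r_n)$. By (3.6), $d(x_{n+1},p_{r_n+\eta_n})=o(r_n)$. Lemma 3.1 now gives $x_n\to\xi_T$.

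For (ii), let $E=\sup_n\eta_n<\infty$. By (3.6), $d(x_{n+1},p_s)=O(\sqrt{r_n})$ uniformly for $s\in[r_n+E,r_n+2E]$. Since $r_{n+1}\le r_n+E$, these intervals cover a half-line. Both assertions follow.

For (iii), we no longer assume that $f$ is Lipschitz. For $z\in C_n$, (2.2) gives $d(z_n,z)\le d(u,z)$, so $(z_n|z)\ge r_n/2$. Apply (2.4) to the pairs $(z_n,x_{n+1})$ and $(z_n,p_s)$, and let $s\to\infty$. For $a\le r_n/2$, we obtain

$$d(\pi_ax_{n+1},\gamma(a))\le4\kappa a/r_n,$$

where $\gamma$ is the ray from $u$ to $\xi_T$. Hence $x_n\to\xi_T$. □

Taking $f=0$ gives a Denjoy–Wolff theorem for the shrinking projection method. It applies to the real Hilbert ball of any dimension and to complete $\mathbb R$-trees.

**Corollary 3.4.** *Let $X$ be a Gromov hyperbolic Hadamard space with convex half-spaces, and let $T$ be any nonexpansive mapping on $X$. The sequence (1.1) with $f=0$ converges in $X\cup\partial X$. Its limit is $P_{\operatorname{Fix}T}u$ if $T$ has a fixed point, and $\xi_T$ otherwise.*

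*Proof.* For $f=0$, the sequence does not depend on $\{\lambda_n\}$. Apply Theorem 1.1 in the first case and Theorem 3.3 (iii) in the second. □

In Hilbert spaces, the argument also covers the hybrid method of Nakajo and Takahashi [11], given by $x_1=u$ and

$$x_{n+1}=P_{X_n\cap Q_n}u,\qquad Q_n=\{z\mid\langle z-x_n,u-x_n\rangle\le0\}.$$

**Corollary 3.5.** *Let $T$ be a nonexpansive mapping on a Hilbert space. Suppose that the element $v$ of least norm in the closure of $\operatorname{ran}(I-T)$ is nonzero. For both the shrinking projection method and the hybrid method,*

$$\frac{x_n}{\|x_n\|}\to-\frac{v}{\|v\|}$$

*strongly. If $v\in\operatorname{ran}(I-T)$, the error is $O(n^{-1/4})$.*

*Proof.* Pazy [14] proved that $T^ny/n\to-v$. Thus $\tau=\|v\|$ and $\gamma(s)=u-sv/\|v\|$.

Put $r_n=\|x_{n+1}-u\|$. In both methods, $x_{n+1}$ is the projection of $u$ onto a closed convex set containing $C_n$. For the hybrid method, this follows from the inclusions $C_n\subset X_n\cap Q_n\subset Q_{n+1}$, which hold by induction. In both methods, $x_{n+1}\in X_n\cap Q_n$ for $n\ge2$, so $r_n^2\ge r_{n-1}^2+\tau^2/4$.

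Let $s_n=r_n+\|u-Tu\|+\|u-x_1\|$. Lemma 3.2 and (2.2) give $\|x_{n+1}-p_{s_n}\|=O(\sqrt{r_n})$, which proves convergence. If $v=y-Ty$, then (3.2) and (3.3) give $\|p_s-\gamma(s)\|^2\le4s\|u-y\|$. The error is then $O(r_n^{-1/2})=O(n^{-1/4})$. □

## 4 Sharpness

A single mapping shows that the orders in Theorem 3.3 (i) and (ii), and the rate for the shrinking projection method in Corollary 3.5, cannot be improved. We choose its values as the iteration proceeds, following the resisting oracle idea of [12]. Most of its cuts can be evaded by moving in a new orthogonal direction, so they cause little outward progress.

**Theorem 4.1.** *There are a nonexpansive mapping $T$ on $H=\mathbb R\times\ell^2$, with $\tau=2$ and $T(t,0)=(t+2,0)$, and a point $x_1\in H$ such that the shrinking projection sequence with anchor $0$ satisfies*

$$\|x_n\|=O(\sqrt n),\qquad d(x_n,\mathbb R\times\{0\})\ge\tfrac13\sqrt{\|x_n\|},\qquad\limsup_{n\to\infty}\|x_n-Tx_n\|\ge\sqrt5.$$

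*For this mapping, $p_r=(r,0)$.*

*Proof.* We construct $x_n=(t_n,y_n)$ and $w_n\in\ell^2$, and later arrange that $Tx_n=x_n+2(1,w_n)$. The cuts will then be

$$X_n=\{(t,y)\mid t+\langle y,w_n\rangle\ge t_n+1+c_n\},\qquad c_n=\langle y_n+w_n,w_n\rangle.$$

We take this as the definition of $X_n$, and let $x_{n+1}$ be the point of least norm in $X_1\cap\dots\cap X_n$.

Fix a small $\varepsilon>0$. All constants in $O(\varepsilon)$ below are absolute. Let $\{g_j\}_{j\ge0}\cup\{e_n\}_{n\ge1}$ be an orthonormal system in $\ell^2$, and put

$$h_0=1/\varepsilon,\qquad a_0=\frac{g_1-g_0}{\sqrt{8h_0}},\qquad x_1=\left(h_0-\tfrac14,\,h_0a_0\right).$$

Divide the indices into consecutive blocks $I_0=\{1\},I_1,I_2,\dots$, where $I_j$ has $\lfloor\varepsilon h_j\rfloor+1$ elements for $j\ge1$. At the last index $n$ of $I_j$, define

$$w_n=a_{j+1}=\frac{g_{j+2}-g_{j+1}}{\sqrt{8h_j}},\qquad h_{j+1}=t_n+1+c_n.$$

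Call the other indices of $I_j$ *inner*, and for them put $w_n=\frac12e_n-2a_j$.

We claim that, for $n\in I_j$, we have $\frac12\le h_i-h_{i-1}\le1$ for $1\le i\le j$, and

$$t_n=h_j-\tfrac14+O(\varepsilon),\qquad y_n=(1+O(\varepsilon))h_ja_j+\frac12\sum_{k\in I_j,\ k<n}\mu_ke_k,\tag{4.1}$$

with coefficients $\mu_k\in[0,6]$ depending on $n$. Whenever the claim holds at $n$, it implies

$$\langle y_n,a_i\rangle=\begin{cases}\frac14+O(\varepsilon)&(i=j),\\-\frac18+O(\varepsilon)&(|i-j|=1),\\0&(|i-j|\ge2).\end{cases}\tag{4.2}$$

Consequently,

$$
\begin{aligned}
c_n&=-\tfrac14+O(\varepsilon),&t_n+1+c_n&=h_j+\tfrac12+O(\varepsilon)&&(n\text{ inner}),\\
c_n&=-\tfrac18+O(\varepsilon),&h_{j+1}&=h_j+\tfrac58+O(\varepsilon)&&(n\text{ last}).
\end{aligned}\tag{4.3}
$$

In particular, the bounds on the increments of $\{h_i\}$ pass to the next block.

The claim holds for $n=1$. Let $n\in I_j$ with $j\ge1$, and assume it for all smaller indices. Let $(t,y)$ be the point of least norm subject only to

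$$t+\langle y,a_j\rangle\ge h_j,\qquad(t,y)\in X_k\quad(k\in I_j,\ k<n).$$

The first constraint is the last cut of $I_{j-1}$. There are nonnegative Lagrange multipliers such that $(t,y)=\mu(1,a_j)+\sum_k\mu_k(1,w_k)$. Put $m=\sum_k\mu_k$ and $\alpha=\|a_j\|^2$. Then $\alpha h_j=\frac14+O(\varepsilon)$ and

$$t=\mu+m,\qquad y=(t-3m)a_j+\frac12\sum_k\mu_ke_k.$$

The first constraint reads $(1+\alpha)t\ge h_j+3\alpha m$, so $t\ge h_j-\frac14+O(\varepsilon)$. If $\mu_k>0$, the constraint $X_k$ is active, and (4.3) gives

$$h_j+\tfrac12+O(\varepsilon)=(1-2\alpha)t+6\alpha m+\tfrac14\mu_k\ge h_j-\tfrac34+\tfrac14\mu_k+O(\varepsilon).$$

Thus $\mu_k\le6$ and $m\le6\varepsilon h_j<t$. It follows that $\mu>0$, so $t=(h_j+3\alpha m)/(1+\alpha)$. Hence $(t,y)$ has the form (4.1). The resulting constants use only $\mu_k\le6$ and the bounds on the increments of $\{h_i\}$, so they do not grow during the induction.

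It remains to check the older cuts, using (4.2) for $y$. For an inner $k\in I_i$ with $i<j$,

$$t+\langle y,w_k\rangle\ge\begin{cases}h_i+\frac58+O(\varepsilon)&(i=j-1),\\h_i+\frac34+O(\varepsilon)&(i\le j-2),\end{cases}$$

so $(t,y)\in X_k$ by (4.3). For $1\le i<j$, we also have

$$t+\langle y,a_i\rangle\ge h_j-\tfrac38+O(\varepsilon)>h_i.$$

All older cuts are satisfied. Therefore $(t,y)=x_n$, and the claim is proved.

Next we show that $U0=0$ and $Uy_n=y_n+2w_n$ define a nonexpansive mapping. We have $\|y_n+2w_n\|^2-\|y_n\|^2=4c_n<0$. For $k<n$,

$$\|y_n+2w_n-y_k-2w_k\|^2-\|y_n-y_k\|^2=4Q,$$

where

$$Q=c_n+c_k-\langle y_n,w_k\rangle-\langle y_k,w_n\rangle-2\langle w_n,w_k\rangle.$$

The last term is $O(\varepsilon)$. If $k$ and $n$ lie in different blocks, then (4.1)–(4.3) give

$$c_n+c_k\le-\tfrac14+O(\varepsilon),\qquad\langle y_n,w_k\rangle\ge-\tfrac18+O(\varepsilon),\qquad\langle y_k,w_n\rangle\ge0.$$

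If they lie in the same block, then $x_n\in X_k$, (4.1) and (4.2) give

$$
\begin{aligned}
c_k-\langle y_n,w_k\rangle&\le t_n-t_k-1=-1+O(\varepsilon),\\
c_n-\langle y_k,w_n\rangle&=\|w_n\|^2+\langle y_n-y_k,w_n\rangle\le\tfrac14+O(\varepsilon).
\end{aligned}
$$

In either case, $Q<0$.

Extend $U$ to $\ell^2$ by Theorem 2.2, and put $T(t,y)=(t+2,Uy)$. This mapping is nonexpansive, has $\tau=2$, and generates $\{x_n\}$.

For $n\in I_j$, (4.1) gives $\|y_n\|^2=(\frac14+O(\varepsilon))h_j$ and $\|x_n\|=(1+O(\varepsilon))h_j$. This proves the distance estimate. Since $j/2\le h_j\le h_0+j$, we have $n\ge\varepsilon j(j-1)/4$, and hence $\|x_n\|=O(\sqrt n)$. Finally, $\|x_n-Tx_n\|=2\sqrt{1+\|w_n\|^2}\ge\sqrt5$ at every inner index. □

**Corollary 4.2.** *For a nondecreasing sequence $\{\lambda_n\}\subset\,]0,\infty[$, the following are equivalent:*

(a) *$\lambda_n/\sqrt n\to0$.*

(b) *The sequence (1.1) converges to $\xi_T$ for every Hadamard space $X$ with convex half-spaces, every nonexpansive $T$ with $\tau>0$, every Lipschitz convex $f$, and all $u,x_1\in X$.*

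*Proof.* Theorem 3.3 shows that (a) implies (b). Conversely, take $T$ and $\{x_n\}$ from Theorem 4.1. On $H\times\mathbb R$, consider the mapping $(x,s)\mapsto(Tx,s)$ and the function $f(x,s)=-s$, with anchor $0$ and initial point $(x_1,0)$. The cuts are $X_n\times\mathbb R$, and the iterates are $(x_n,\lambda_n)$ for $n\ge2$. By (b), their directions converge to $(1,0,0)$. Hence $\lambda_n=o(\|x_n\|)=o(\sqrt n)$. □

We close with two planar examples. They show that neither the Lipschitz condition nor the positivity of $\tau$ can be dropped from Theorem 3.3 (i).

**Example 4.3.** On $\mathbb R^2$, let $Tx=x+(1,1)$, $f(a,b)=a^2$, $\lambda_n=1$, and $u=x_1=0$. By induction, $C_n=\{(a,b)\mid a+b\ge n\}$ and $x_{n+1}=\frac n4(1,3)$. The orbits of $T$, however, have direction $(1,1)$.

**Example 4.4.** Ryu [15] showed that orbits need not have a limiting direction. The same is true of the shrinking projection method. For $k\ge0$, put

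$$a_k=4^k(2+(-1)^k),\qquad b_k=4^k(2-(-1)^k).$$

Let $\varphi$ and $\psi$ be the piecewise linear functions with nodes

$$\varphi(a_k)=\frac{a_k}{3\cdot16^k},\qquad\psi(b_k)=\frac{b_k}{3\cdot16^k},$$

extended as constants to the left of their first nodes. Both are positive, nonincreasing and $1$-Lipschitz, and both tend to $0$. Thus

$$T(a,b)=(a+\varphi(a),\,b+\psi(b))$$

is nonexpansive, has no fixed point, and has $\tau=0$. For $u=0$, every $(a_k,b_k)$ belongs to $\Gamma$. By Theorem 3.3 (ii), the shrinking projection sequence has both $(3,1)$ and $(1,3)$ as cluster directions.
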